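\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\bK}{\mathbf K}
\newcommand{\bZ}{\mathbb Z}
\newcommand{\bA}{\mathbb A}
\newcommand{\bP}{\mathbb P}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cO}{\mathcal O}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\di}{\mathrm{diag}}
\newcommand{\de}{\delta}
\newcommand{\al}{\alpha}
\spnewtheorem*{defi}{Definition}{\bfseries}{\rmfamily}

\begin{document}

\title{Denominators in Factorizations\\ of the Adjoint Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Let $X$ be the generic matrix of order $n$ over a field, and $X^*$ its adjoint.
We study identities $fX^*=Y_1Y_2$ with square polynomial matrices, where
$\det X$ does not divide the polynomial $f$ and divides $\det Y_1$ exactly $s$
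times, $1\le s\le (n-1)/2$. Malaschonok's block factorization is such an
identity with $\deg f=s$. We lower the degree to $s-1$ when $n-s$ is odd, and
prove that for $n\ge 32s$ nothing more is possible: the least degree is $s$ for
even $n-s$ and $s-1$ for odd $n-s$. Without the restriction $n\ge32s$, the least
degree is at least $(4/9-o(1))s$ as $s\to\infty$. For any number of factors, if
$\det X$ divides the determinant of each at most $s$ times, then
$\deg f\ge n-31s$. The main tool is a bound for the Chern classes of a factor
that depends neither on $n$ nor on the degrees of its entries.
\end{abstract}

\section{Introduction}

Let $\bK$ be a field of any characteristic, for example the field of quotients
of a commutative domain, and let $X=(x_{ij})$ be an $n\times n$ matrix of
indeterminates. We write $\Delta$ for its determinant, $X^*$ for its adjoint
(adjugate) matrix, and $\de_r$ for its upper left minor of order $r$, with
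$\de_0=1$.

\begin{defi}
A {\em factorization of the adjoint matrix with denominator\/} $f$ is an identity
$$
fX^*=Y_1Y_2\cdots Y_l,\qquad Y_i\in\bK[X]^{n\times n}, \eqno(1.1)
$$
where $f\in\bK[X]$ is not divisible by $\Delta$. Its {\em type\/} is
$(s_1,\ldots,s_l)$, where $s_i$ is the exponent of $\Delta$ in $\det Y_i$.
\end{defi}

Taking determinants gives $s_1+\cdots+s_l=n-1$. Every factorization of $X^*$
into square matrices of rational functions with denominators prime to $\Delta$
can be brought to the form (1.1). Let $d(n,s)$ be the least degree of a
denominator for the type $(s,n-1-s)$. Transposition shows that
$d(n,s)=d(n,n-1-s)$, so for two factors we always assume $1\le s\le(n-1)/2$. Put
$$
\nu(n,s)=\begin{cases}s,&\text{if $n-s$ is even},\\
s-1,&\text{if $n-s$ is odd}.\end{cases}
$$

Malaschonok \cite{Mal} computes the adjoint matrix over a commutative domain
with the complexity of matrix multiplication. His method rests on a
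factorization that requires exact division by a corner minor. We ask how small
this divisor can be made. The question concerns factorizations; the adjoint
matrix itself can of course be computed without divisions. We describe the known
and the new results in five cases.

\smallskip
(1). {\bfseries Factorization without a denominator}.
Bergman \cite{Ber} proved that in characteristic zero $d(n,s)=0$ is possible
only for even $n$ and $s=1$. Buchweitz and Leuschke \cite{BL} constructed and
classified the factorizations in this case. We know of no earlier lower bound
for $d(n,s)$ greater than $1$.

\smallskip
(2). {\bfseries Two factors}.
Theorem 1 of \cite{Mal} gives $d(n,s)\le s$. In Section 2 we combine it with the
construction of \cite{BL} and obtain $d(n,s)\le\nu(n,s)$. Our main result
(Theorem 4) is the matching lower bound:
$$
d(n,s)=\nu(n,s)\qquad\text{for } n\ge32s .
$$
In this range every denominator vanishes at all matrices of rank less than
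$\nu(n,s)$. Thus even a choice among many factorizations, as in pivoting, cannot
cover these matrices.

\smallskip
(3). {\bfseries Two factors with comparable exponents}.
For $n<32s$ we do not determine $d(n,s)$ in all cases. The equality
$d(n,s)=\nu(n,s)$ still holds when $n-\nu(n,s)$ is divisible by a power of two
greater than $s$, for example when $n=2^k-1$ and $s=(n-1)/2$. In all cases
$d(n,s)\ge(4/9-o(1))s$ as $s\to\infty$ (Theorem 6 and Corollary 2).

\smallskip
(4). {\bfseries Many factors}.
The method of \cite{Mal} is recursive, so it is natural to ask for a
factorization in which all the exponents are at most $s$. The denominator
$\de_{n-1-s}$ is sufficient. Every denominator has degree at least $n-31s$, and
for $s=1$ the least degree is exactly $n-2$ (Corollary 1 and Theorem 5).

\smallskip
(5). {\bfseries Factorizations compatible with scaling}.
The factorization of \cite{Mal} respects the multiplication of rows and columns
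by constants. Among two-factor factorizations with this property its degree $s$
is the least possible, for all $s\le(n-1)/2$ (Theorem 7).

\medskip
{\bfseries The method.}
Following Bergman, we evaluate the factors on a family of idempotent matrices
and obtain vector bundles. His proof then invokes the topological theorems of
\cite{DR} and \cite{GHS}. Without a denominator, the Chern polynomials of these
bundles divide $1-h^n$, so their roots are roots of unity. With a denominator we
have only a congruence modulo a lower power of $h$, which leaves the roots
unbounded.

The main new step is Theorem 2, which bounds the Chern classes in terms of $s$
alone. It uses the familiar principle that a matrix factorization is controlled
by finitely many terms of its Taylor series. The closest result we know is the
finiteness theorem of Dao and Kurano \cite{DK} for the numerical classes of
maximal Cohen--Macaulay modules of a given rank; here we need an explicit bound
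of order $(Cs)^j$ for the $j$-th class. Schwarzenberger's integrality conditions
\cite{Sch} then force the Chern roots to be integers, by an estimate of the kind
used in P\'olya's theorem on integer-valued entire functions. For Chow rings and
proper intersections of cycles we refer to \cite{Ful}, and for localization and
homotopy invariance of $K_0$ to \cite[\S7]{Qui}.

\section{Adjoint Matrix Factorization}

\subsection{The Block Factorization}

In this section all polynomials have integer coefficients. Let $0\le r<n$,
$N=n-r$, $\de=\de_r$, and write
$$
X=\begin{pmatrix}A&C\\B&D\end{pmatrix},\qquad
V=\begin{pmatrix}-A^*C\\ \de I_N\end{pmatrix},\qquad
H=D-BA^{-1}C,
$$
where $A$ has order $r$. Let $W$ consist of the last $N$ rows of $X^*$. Block
inversion gives $W=\Delta\,(-H^{-1}BA^{-1},\ H^{-1})$ and
$$
\de X^*=Y_1Y_2,\qquad
Y_1=\begin{pmatrix}\Delta I_r&-A^*C\\0&\de I_N\end{pmatrix},\qquad
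Y_2=\begin{pmatrix}A^*\ \ 0\\ W\end{pmatrix}. \eqno(2.1)
$$
This is the factorization of \cite[Theorem 1]{Mal}, with its last three factors
multiplied together. Since $\det Y_1=\Delta^r\de^N$, its type is $(r,n-1-r)$.
We can split $\di(\Delta I_r,I_N)$ off $Y_1$ on the right and write it as a
product of $r$ diagonal matrices of determinant $\Delta$. This gives the
following.

\begin{corollary}
For $1\le s\le n-2$ there is a factorization of type $(1,\ldots,1,s)$ with
denominator $\de_{n-1-s}$.
\end{corollary}

\subsection{A Smaller Denominator}

\begin{theorem}
There is a factorization of type $(s,n-1-s)$ with integer coefficients and
denominator $\de_{\nu(n,s)}$.
\end{theorem}

\begin{proof}
For even $n-s$ take (2.1) with $r=s$. For odd $n-s$ take $r=s-1$. Then $N$ is
even, so there is an alternating integer matrix $\Omega$ of order $N$ with
$\Omega^{-1}=-\Omega$ and $\det\Omega=1$. Replace the factors in (2.1) by
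$$
Y_1\,\di(I_r,\Omega H^T),\qquad \di(I_r,\Omega H^T)^{-1}\,Y_2 .
$$
As $\det H=\Delta/\de$, the first has determinant $\Delta^s\de^{N-1}$. It
remains to show that $V\Omega H^T$ and $(H^T)^{-1}\Omega W$ are polynomial
matrices.

We use the observation of \cite[\S6]{Ber} that the entries of a product
$Z\Omega Z^T$ are linear combinations of $2\times2$ minors of $Z$. Modulo the
prime $\de$ the matrix $A^*$, and hence $V$, has rank at most one. So $\de$
divides $V\Omega V^T$; for $r=0$ this is trivial. Since $\de H=(B,D)V$, the
matrix
$$
V\Omega H^T=\de^{-1}V\Omega V^T(B,D)^T
$$
is polynomial. Likewise $W$ has rank at most one modulo $\Delta$, so
$\Delta^{-1}W^T\Omega W$ is polynomial. Its last $N$ rows form
$(H^T)^{-1}\Omega W$. \qed
\end{proof}

\section{Chern Classes of the Factors}

\subsection{The Bundles of a Factorization}

Extending the field does not change the type of a factorization, so from now on
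$\bK$ is algebraically closed. Fix a factorization (1.1). Put $Y_0=X$, $s_0=1$
and $Y_i'=Y_{i+1}\cdots Y_lY_0\cdots Y_{i-1}$. Then
$$
Y_0Y_1\cdots Y_l=Y_iY_i'=Y_i'Y_i=f\Delta I. \eqno(3.1)
$$
Let $\cU$ be the variety of matrices of rank $n-1$ at which $f\ne0$. The next
lemma adapts \cite[Lemma 3]{Ber}.

\begin{lemma}
On $\cU$ the kernel $E_i$ of $Y_i$ is a vector bundle of rank $s_i$, equal to
the image of $Y_i'$. The trivial bundle of rank $n$ has a filtration with
quotients $E_l,\ldots,E_0$.
\end{lemma}

\begin{proof}
At a point of $\cU$ the polynomial $\Delta$ vanishes to the first order. Since
$\det Y_i/\Delta^{s_i}$ divides $f^n$, the polynomial $\det Y_i$ vanishes to the
order $s_i$. Hence $\dim\ker Y_i\le s_i$. The matrix $Y_{i+1}\cdots Y_l$ embeds
$\ker(Y_i\cdots Y_l)/\ker(Y_{i+1}\cdots Y_l)$ in $\ker Y_i$. By (3.1) the
dimensions of these quotients add up to $n=s_0+\cdots+s_l$. So
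$\dim\ker Y_i=s_i$, and all the embeddings are isomorphisms. Finally,
$\dim\ker Y_i'\le\sum_{j\ne i}s_j=n-s_i$ and $Y_iY_i'=0$, so the image of $Y_i'$
is $E_i$. \qed
\end{proof}

\begin{lemma}
Let $J$ be a smooth quasi-projective variety, $t$ the coordinate on $\bA^1$, and
$\cW\subset J\times\bA^1$ an open set containing $J\times\{0\}$. Put
$\cW^\circ=\cW\cap\{t\neq0\}$. Then the pull-back maps
$K_0(J)\to K_0(\cW)\to K_0(\cW^\circ)$ are bijective. The same holds for Chow
rings.
\end{lemma}

\begin{proof}
Both maps are surjective, because $K_0(J)=K_0(J\times\bA^1)$ and restriction to
an open set is surjective. Restriction to $t=0$ is a left inverse of the first
map. The kernel of the second consists of the direct images of classes $\beta$
on $J\times\{0\}$. Such an image is the product of the pull-back of $\beta$ and
the class of the principal divisor $t=0$, so it is zero. The proof for Chow
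rings is the same. \qed
\end{proof}

For the rest of this section suppose that {\em $f$ is nonzero at some matrix of
rank at most $r$, where $r<n$, and put $N=n-r$}. By density, $f$ is then nonzero
at a matrix of rank exactly $r$. Since $(SXT)^*=T^*X^*S^*$, a substitution
$X\mapsto SXT$ with constant invertible $S,T$ allows us to assume that this
matrix is $\di(I_r,0)$.

Consider the variety and the family of idempotent matrices
$$
J_N=\{([v],[w])\in\bP^{N-1}\times\bP^{N-1}\mid w^Tv\ne0\},\qquad
\Pi=I_N-\frac{vw^T}{w^Tv}.
$$
The first projection makes $J_N$ a bundle of affine spaces over $\bP^{N-1}$.
Therefore $K_0(J_N)$ is generated as a group by the line bundles $\cO(a)$,
$a\in\bZ$, and the Chow ring of $J_N$ is $\bZ[h]/(h^N)$, where $h$ is the
hyperplane class of the first factor. The hyperplane class $h'$ of the second
factor restricts to $-h$, because $w^Tv$ has no zeros on $J_N$.

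Let $\cW\subset J_N\times\bA^1$ be the set where $f(\di(I_r,t\Pi))\ne0$. The map
$(\Pi,t)\mapsto\di(I_r,t\Pi)$ sends $\cW^\circ$ to $\cU$. By Lemma 2, the class
of the pull-back of $E_i$ comes from a unique class in $K_0(J_N)$. We write its
total Chern class as a polynomial
$$
P_i\in\bZ[h],\qquad P_i(0)=1,\qquad \deg P_i\le\min(s_i,N-1).
$$
The kernel of $\Pi$ is $\cO(-1)$, so Lemma 1 gives
$$
(1-h)P_1\cdots P_l\equiv1\pmod{h^N}. \eqno(3.2)
$$
The description of $K_0(J_N)$ shows that for each $i$ there are integers $m_a$,
almost all zero, such that
$$
P_i\equiv\prod_{a\in\bZ}(1+ah)^{m_a}\pmod{h^N},\qquad \sum_a m_a=s_i. \eqno(3.3)
$$

\subsection{The Estimate of the Chern Classes}

We shall use B\'ezout's theorem in the following form
\cite[\S7.1 and Theorem 12.2(a)]{Ful}. {\em Take $s$ sections of a globally
generated line bundle $L$ on a smooth variety. Then $c_1(L)^s$ is the class of
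the sum of two cycles: the components of codimension $s$ of their common zero
set, taken with their intersection multiplicities, and a nonnegative cycle.}
Recall also that the class of a nonnegative cycle on a product of projective
spaces has nonnegative coefficients in the basis of monomials in the hyperplane
classes.

\begin{theorem}
Let $1\le i\le l$, $s=s_i$ and $P_i=1+c_1h+c_2h^2+\cdots$. Then
$$
|c_j|\le 2^{j-1}j^j\binom sj,\qquad 1\le j\le\min(s,N-1).
$$
\end{theorem}

\begin{proof}
Write $Y,Y',E$ for $Y_i,Y_i',E_i$, and put $J=J_{j+1}$.

\smallskip
{\em Step 1. Passing to a matrix of corank $j+1$.}
Consider the family
$$
\di(I_r,\,uI_{N-j-1},\,t\Pi),\qquad (\Pi,u,t)\in J\times\bA^2 .
$$
On the open set $utf\ne0$ the class of $E$ is the pull-back of some
$\kappa\in K_0(J)$, since restriction from $J\times\bA^2$ is surjective.
Restrict to $u=t$. By Lemma 2, $\kappa$ is the restriction of the class that
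defines $P_i$, along the linear embedding $\Pi\mapsto\di(I,\Pi)$ of $J$ in
$J_N$. Thus $c_j(\kappa)=c_jh^j$.

Now fix $u=u_0\ne0$ such that $f(\di(D,0))\ne0$, where
$D=\di(I_r,u_0I_{N-j-1})$. From here on we use the family $\di(D,t\Pi)$, and
$\cW\subset J\times\bA^1$ denotes the set where $f\ne0$ on it. This set contains
$J\times\{0\}$, and on $\cW^\circ$ the class of $E$ is the pull-back of $\kappa$.

Put $M=Y'(\di(D,t\Pi))=\sum_k t^kM_k$. The entries of $M_k$ are polynomials of
degree at most $k$ in the entries of $\Pi$. Differentiate $YY'=f\Delta I$ at
$\di(D,t\Pi)$ in the direction $\di(0,I_{j+1})$. Since
$\det(t\Pi+\varepsilon I)=\varepsilon(t+\varepsilon)^j$, we get
$$
\dot YY'+Y\dot Y'=f\,t^j\det D\cdot I .
$$
Multiply by $Y'$ on the left and use that $Y'Y=0$ on the family. With
$G=\dot Y/(f\det D)$, which is regular on $\cW$, this gives
$$
MGM=t^jM. \eqno(3.4)
$$

{\em Step 2. A cycle that carries the Chern classes.}
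If $Z$ is a cycle over $\bA^1$ with no component in $t=0$, we write $Z_0$ for
the divisor of $t$ on $Z$. Let $\Gamma$ be the closure in $\cW\times\bP^{n-1}$
of the set $\{t\ne0,\ Mx=0\}$. It is irreducible of codimension $s$. By Lemma 1,
over $\cW^\circ$ the matrix $M$ maps the trivial bundle onto $E$. So there
$\Gamma$ is the zero scheme of a transversal section of
$E\otimes\cO_{\bP^{n-1}}(1)$. Let $\xi$ be the hyperplane class of $\bP^{n-1}$.
Lemma 2, applied to $J\times\bP^{n-1}$, gives
$$
[\Gamma_0]=\sum_k c_k(\kappa)\,\xi^{s-k}. \eqno(3.5)
$$

Let $\cV$ be the smooth variety of points
$(\Pi,t,[x:y])\in\cW\times\bP^{2n-1}$ with $x,y\in\bK^n$, $x\ne0$. Let $\pi$ be
its projection to $\cW\times\bP^{n-1}$. We identify $\cW\times\bP^{n-1}$ with
the subvariety $y=0$. Let $\cG\subset\cV$ be the closure of the graph
$$
y=t^{-j}Mx,\qquad t\ne0 .
$$
We claim that
$$
\cG\cap\{y=0\}=\Gamma\quad\text{as sets}. \eqno(3.6)
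$$
Clearly $\Gamma$ lies in the left side. The map
$(\Pi,t,[x:y])\mapsto(\Pi,t,[x-Gy])$ is regular on the open set $x\ne Gy$, and
it is the identity on $y=0$. By (3.4), $M(x-Gy)=0$ on the graph. Hence, where it
is defined, this map sends $\cG$ into $\Gamma$. This proves (3.6).

Choose a general constant $s\times n$ matrix $\Lambda$, and let $\cH\subset\cV$
be given by the $s$ equations $\Lambda y=0$. Then $\cH$ meets both $\cG$ and
$\cG_0$ in codimension $s$. Outside $y=0$ this holds because the linear forms in
$y$ have no common zero there. Inside $y=0$ it follows from (3.6). In particular
$\Gamma$ is a component of $\cG\cap\cH$. Proper intersections have positive
multiplicities and can be taken in any order, so
$$
\cG_0\cdot\cH=(\cG\cdot\cH)_0\ \ge\ \Gamma_0 \eqno(3.7)
$$
as cycles.

\smallskip
{\em Step 3. Truncation.}
Write $M=\widetilde M+t^{j+1}R$, where $\widetilde M=\sum_{k\le j}t^kM_k$. The
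automorphism $y\mapsto y-tRx$ of $\cV$ carries $\cG$ to the closure
$\widetilde\cG$ of the graph $y=t^{-j}\widetilde Mx$. It preserves $t$ and is
the identity on $t=0$. Hence $\widetilde\cG_0=\cG_0$.

It follows that the components $\cZ^{(a)}$ of $\widetilde\cG\cap\cH$ that meet
$t=0$ have codimension $s$ in $\widetilde\cG$ and do not lie in $t=0$. Let
$\mu_a$ be their intersection multiplicities. Then (3.7) gives
$$
\sum_a\mu_a\cZ^{(a)}_0=\widetilde\cG_0\cdot\cH\ \ge\ \Gamma_0. \eqno(3.8)
$$

{\em Step 4. B\'ezout's theorem.}
Put $\bP=\bP^j\times\bP^j\times\bP^{n-1}$, and let $Z^{(a)}$ be the closure of
$\pi(\cZ^{(a)})$ in $\bP\times\bA^1$. Over $t\ne0$ the map $\pi$ identifies
$\widetilde\cG$ with $\cW^\circ\times\bP^{n-1}$. So the $Z^{(a)}$ are distinct
components, of codimension $s$ and multiplicity $\mu_a$, of the zero set of the
$s$ equations
$$
(w^Tv)^j\Lambda\widetilde Mx=0 .
$$
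These equations are polynomial in $t$ and homogeneous of degrees $j,j,1$ in
$v,w,x$. The Chow rings of $\bP\times\bA^1$ and $\bP$ are identified by
restriction to any fibre. By B\'ezout's theorem, the class of
$\sum_a\mu_aZ^{(a)}_0$ is coefficientwise at most $(jh+jh'+\xi)^s$.

Next we show that $\sum_a\mu_aZ^{(a)}_0\ge\overline{\Gamma_0}$, where the bar
denotes closure in $\bP$. Take the closure of the graph of $\pi|_{\cZ^{(a)}}$ in
$\bP\times\bA^1\times\bP^{2n-1}$. It contains $\cZ^{(a)}$ as an open set, and it
is proper and birational over $Z^{(a)}$. The divisor of $t$ on it is
nonnegative, contains the closure of $\cZ^{(a)}_0$, and has direct image
$Z^{(a)}_0$ by \cite[Proposition 1.4]{Ful}. Since $\pi$ is the identity on
$\Gamma_0$, the required inequality follows from (3.8).

Consequently the coefficient of $\xi^{s-j}$ in $[\overline{\Gamma_0}]$ has the
form
$$
\sum_{k=0}^j b_k\,h^{j-k}h'^k,\qquad 0\le b_k\le j^j\binom sj\binom jk .
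$$
On $J$ we have $h'=-h$, so (3.5) gives $c_j=\sum_k(-1)^kb_k$. The sums of the
$b_k$ over even $k$ and over odd $k$ both lie between $0$ and
$2^{j-1}j^j\binom sj$. \qed
\end{proof}

\subsection{The Theorem on Integer Roots}

\begin{theorem}
Let $1\le i\le l$ and $s=s_i$. If $N>31s$, then
$P_i=(1+\al_1h)\cdots(1+\al_sh)$ with integers $\al_1,\ldots,\al_s$.
\end{theorem}

\begin{proof}
We may assume $s\ge1$. Write $P_i$ in this form with complex $\al_k$. Since
$j^j/j!\le e^{j-1}$, Theorem 2 gives $|c_j|\le(2e)^{j-1}s^j$. Each nonzero
$\al_k$ satisfies $1\le\sum_{j=1}^s|c_j||\al_k|^{-j}$, whereas
$\sum_{j\ge1}(2e)^{j-1}(2e+1)^{-j}=1$. Hence
$$
|\al_k|<(2e+1)s<\rho,\qquad \rho=6.5\,s .
$$

Taking logarithms in (3.3), we find $\sum_k\al_k^j=\sum_am_aa^j$ for
$0\le j<N$. So $\sum_kq(\al_k)$ is an integer for every polynomial $q$ of degree
less than $N$ that takes integer values on $\bZ$. These are Schwarzenberger's
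conditions. We apply them to
$$
q_m(z)=\binom{z+\lfloor m/2\rfloor}{m},\qquad 30s<m\le31s .
$$
Let $|z|\le\rho$ and $u\ge15s$. The product formula for $\sinh$ and the
inequality $(2u+1)!\ge4^u(u!)^2$ give
$$
|q_{2u+1}(z)|=\frac{|z|\prod_{a=1}^u|z^2-a^2|}{(2u+1)!}
\le\frac{\sinh\pi\rho}{\pi\,4^u}\le\frac{e^{-s/3}}{2\pi}<\frac1s .
$$
Here we used $15\ln4-6.5\pi>1/3$. Moreover,
$q_{2u+2}(z)=q_{2u+1}(z)\,(z+u+1)/(2u+2)$, so the same bound holds for
$q_{2u+2}$. Thus the integers $\sum_kq_m(\al_k)$, $30s<m\le31s$, are all zero.

Each $q_m$ divides $q_{m+1}$. So these $s$ polynomials span the space of
products $q_{30s+1}\,g$ with $\deg g<s$, and
$\sum_kq_{30s+1}(\al_k)g(\al_k)=0$ for every such $g$. Choose $g$ equal to $1$
at one of the distinct values among the $\al_k$ and to $0$ at the others. Then
this value is a root of $q_{30s+1}$, and hence an integer. \qed
\end{proof}

\section{Lower Bounds for the Denominators}

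\subsection{Two Factors}

\begin{lemma}
If a nonzero polynomial $f$ vanishes at all matrices of rank less than $m$, then
$\deg f\ge m$.
\end{lemma}

\begin{proof}
Choose a monomial of $f$ and set to zero all the entries of $X$ that do not
occur in it. The polynomial remains nonzero, and the remaining matrices have
rank at most $\deg f$. \qed
\end{proof}

\begin{theorem}
Let $n\ge32s$. The denominator of every factorization of type $(s,n-1-s)$
vanishes at all matrices of rank less than $\nu(n,s)$. Consequently
$d(n,s)=\nu(n,s)$.
\end{theorem}

\begin{proof}
Put $\nu=\nu(n,s)$ and suppose that the first assertion is false. Then Section 3
applies with $r=\nu-1$ and $N=n-\nu+1$. We have $\deg P_2\le n-1-s<n-\nu<N$. So
by (3.2)
$$
\text{the coefficient of $h^{n-\nu}$ in }\ \frac1{(1-h)P_1}\ \text{ is zero.}
\eqno(4.1)
$$

Since $N>31s$, Theorem 3 gives $(1-h)P_1=\prod_{k=0}^s(1-a_kh)$ with real $a_k$
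and $a_0=1$. The coefficient in (4.1) is the complete homogeneous symmetric
polynomial of the even degree $m=n-\nu$ in $a_0,\ldots,a_s$. By a theorem of
Hunter \cite{Hun} it is positive. Indeed, expanding the power shows that it
equals
$$
\frac1{m!}\int_{[0,\infty)^{s+1}}(a_0z_0+\cdots+a_sz_s)^m\,
e^{-z_0-\cdots-z_s}\,dz_0\cdots dz_s\ >0 .
$$
This contradicts (4.1). The second assertion follows from Lemma 3 and
Theorem~1. \qed
\end{proof}

\subsection{Many Factors}

\begin{theorem}
Let $n\ge3$. If all the exponents $s_i$ of a factorization (1.1) are at most
$s$, then $f$ vanishes at all matrices of rank less than $n-31s$, and
$\deg f\ge n-31s$. For $s=1$ the same holds with $n-2$ in place of $n-31s$, and
the degree $n-2$ is attained.
\end{theorem}

\begin{proof}
If $f$ does not vanish as stated, Section 3 applies with $N=31s+1$, or with
$N=3$ in the case $s=1$. Every $P_i$ is then a product of factors $1+\al h$ with
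integer $\al$. This follows from Theorem 3 in the first case and from
$\deg P_i\le1$ in the second. The coefficient of $h^2$ in the logarithm of (3.2)
gives $1+\sum\al^2=0$, which is impossible. It remains to apply Lemma 3 and
Corollary 1. \qed
\end{proof}

\subsection{Two Factors with Comparable Exponents}

When $n<32s$ we reduce (3.2) and (3.3) modulo a prime. We write $n\bmod p$ for
the least nonnegative residue.

\begin{theorem}
Let $1\le s\le(n-1)/2$.

{\rm(a)} If $n-\nu(n,s)$ is divisible by a power of two greater than $s$, then
$d(n,s)=\nu(n,s)$.

{\rm(b)} For every prime $p$ we have $d(n,s)\ge\min(s+2-p,\ n\bmod p)$.
\end{theorem}

\begin{proof}
(a) Let $q$ be this power of two, and $\nu=\nu(n,s)$. If $d(n,s)<\nu$, then by
Lemma 3 we may take $N=n-\nu+1$, and (4.1) holds as before. We work modulo $2$.
Let $2^b$ be the least power of two that is at least $N$. By (3.3),
$P_1\equiv(1+h)^m\pmod{h^N}$ for some $m$ with $0\le m<2^b$. If $2^k$ occurs in
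the binary expansion of $m$, then $2^k<N$ and $h^{2^k}$ occurs in $P_1$. So
$2^k\le s<q$, and therefore $m<q$. Now
$$
\frac1{(1-h)P_1}\equiv(1+h)^{q-1-m}(1+h^q+h^{2q}+\cdots)\pmod{h^N}.
$$
Since $q$ divides $n-\nu$, the coefficient of $h^{n-\nu}$ is odd. This
contradicts (4.1).

(b) Suppose that $r=d(n,s)$ satisfies $r\le s+1-p$. We show that
$r\ge n\bmod p$. By Lemma 3, Section 3 applies with $N=n-r$. Both $P_1$ and
$P_2$ have degree at most $n-1-s\le N-p$.

We work in $\mathbb F_p[h]$ and put $\Phi=\prod_{a=1}^{p-1}(1+ah)$. The
logarithmic derivative of (3.3) gives
$$
\Phi\,\frac{dP_i}{dh}\equiv g_iP_i\pmod{h^{N-1}},\qquad \deg g_i\le p-2 .
$$
Both sides have degree at most $N-2$, so they are equal. The polynomial $1-h$
satisfies an equation of the same form. Hence $Q=(1-h)P_1P_2$ satisfies
$\Phi\,dQ/dh=gQ$ with $\deg g\le p-2<N-1$. By (3.2), $h^{N-1}$ divides $g$. So
$g=0$ and $dQ/dh=0$, and therefore $p$ divides $\deg Q$.

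Since $Q(1)=0$ and $Q\equiv1\pmod{h^N}$, we have $n-r\le\deg Q\le n$. Thus
$n\bmod p\le r$. \qed
\end{proof}

\begin{corollary}
As $s\to\infty$, uniformly in $n\ge2s+1$,
$$
(4/9-o(1))\,s\le d(n,s)\le s .
$$
\end{corollary}

\begin{proof}
By Theorems 1 and 4 we may assume $1/32<s/n<1/2$. The intervals
$[9/(5k),9/(4k)]$, $k\ge4$, cover $(0,1/2]$. So there is an integer $k\le72$
with $4s/9\le n/k\le5s/9$. By the prime number theorem, the least prime $p>n/k$
is $n/k+o(n)$. For large $n$ we then have $n\bmod p=n-(k-1)p=n/k-o(n)$. Both
terms in Theorem 6(b) are at least $4s/9-o(n)$. \qed
\end{proof}

The first step of the binary factorization of \cite{Mal}, for $n=2^k\ge4$, has
type $(n/2,n/2-1)$ and denominator $\de_{n/2}$. Theorem 1 and transposition
lower the degree to $n/2-2$. Theorem 6(b), with $p$ just above $n/4$, shows that
it cannot go below $n/4-o(n)$. We leave open whether $d(n,s)=\nu(n,s)$ holds for
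all $s\le(n-1)/2$.

\subsection{Factorizations Compatible with Scaling}

\begin{defi}
A factorization $fX^*=Y_1Y_2$ is {\em compatible with scaling\/} if $f$ is
homogeneous in each row and in each column of $X$, and for all constant
invertible diagonal matrices $S,T$ there is a constant invertible matrix $G$
with $Y_2(SXT)=G\,Y_2(X)S^{-1}$.
\end{defi}

The factorization (2.1) has this property, since $(SXT)^*$ is a constant
multiple of $T^{-1}X^*S^{-1}$, and similarly for the block $A$. The last theorem
shows that every improvement of (2.1) must give it up.

\begin{theorem}
Let $1\le s\le(n-1)/2$. If a factorization of type $(s,n-1-s)$ is compatible
with scaling, then $\deg f\ge s$.
\end{theorem}

\begin{proof}
Suppose that $r=\deg f<s$, and put $N=n-r\ge3$. By homogeneity, $f$ involves at
most $r$ rows and $r$ columns. After permutations it depends only on the upper
left block of order $r$. Fix an invertible value $A_0$ of this block with
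$f\ne0$. Then $X=\di(A_0,X')$ lies in $\cU$ for every $X'$ of rank $N-1$. The
space $E_2(X)$ lies in $\ker X^*=\mathrm{im}\,X$, and $E_2(SXT)=SE_2(X)$.

Let $X'$ have $N-1$ ones in distinct rows and columns, and zeros elsewhere. We
regard the ones as rooks, and call a rook {\em marked\/} if its column of $X$
belongs to $E_2(X)$. A rook can slide to the empty row or to the empty column:
put $1-\tau$ on its old square and $\tau$ on the new one, where $\tau\in\bA^1$.
The rank of $X'$ remains $N-1$.

Multiply the rows used by the $a$-th rook during a slide by $\lambda_a$, and its
columns by $\lambda_a^{-1}$. This fixes every matrix of the family, so a torus
of dimension $N-1$ acts on the fibres of $E_2$ over $\bA^1$. In
$\mathrm{im}\,X$ each character $\lambda_a$ occurs once, and the trivial
character occurs $r$ times. Their multiplicities in $E_2$ do not depend on
$\tau$. Hence every rook keeps its mark, or its lack of one, in a slide.

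Three slides exchange the columns of two given rooks, and three more exchange
their rows. This restores $X'$ with the two rooks interchanged. So either all
the rooks are marked or none is. In the first case
$n-1-s=\dim E_2(X)\ge N-1$, that is, $r\ge s$. In the second case
$s\le n-1-s=\dim E_2(X)\le r$. Both contradict $r<s$. \qed
\end{proof}

\end{document}
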